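# Size of Axiomatizations of Gaussian Independence Models over $n$ Random Variables

Claude

*Autonomous unpublished manuscript*

Which lists of conditional independence statements are exactly the independencies of some random vector? The question goes back to J. Pearl (cf. [1]), who hoped for a short system of axioms. M. Studený showed in [2] that no finite system serves all numbers of discrete variables at once. For Gaussian variables this was proved by P. Šimeček [3] in terms of excluded minors, and by S. Sullivant [4], who found irredundant implications with $n$ premises over $n$ variables.

These results leave room for a manageable answer for each fixed $n$, and for $n=4$ there is one. R. Lněnička and F. Matúš described the regular Gaussian models by a few rules [5]. Šimeček [6] included singular distributions, starting from the list of models whose minors are representable. In the regular case 53 of his 58 candidate classes are representable, and in the general case 80 of 178. For five variables he counted 366177 regular candidates and asked whether the classification can be continued. It has since been shown that the Gaussian inference problem is as hard as the existential theory of the reals [7], and that doubly exponentially many models have regularly representable three-variable minors [8].

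This paper determines how long a complete description must be as $n\to\infty$, for each of the three usual kinds of description. The variables are one-dimensional, and axioms may mention only the $n$ given variables. The answers are the same for regular and for general Gaussian distributions.

i) A smallest basis of **implications** has $2^{2^{n+O(\log n)}}$ members, and every basis contains an implication with $\Omega(2^n/n^4)$ premises (Theorem 1).

ii) If conclusions may be disjunctions, a smallest complete system of **rules** has $2^{(1/2+o(1))n^3}$ members (Theorem 2).

iii) There are $2^{(1+o(1))n^3}$ **excluded minors**. To first order in the exponent, this is the square of the number of representable models. Thus almost every model with representable proper minors is itself non-representable (Theorem 3).

Moreover, every representable model over $m$ variables is a minor of an excluded minor over $O(m)$ variables (Theorem 4). Finally, there are infinitely many models that have only singular representations although all their proper minors have regular ones (Theorem 5). By [6], there is none over four variables.

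The closest earlier results on the variety of excluded minors concern matroids. D. Mayhew, M. Newman and G. Whittle proved that every real-representable matroid is a minor of an excluded minor [9]. They conjectured that these excluded minors outnumber the representable matroids, and proved such a statement for some classes of sparse paving matroids [10]. Like ours, their argument uses that a minor retains only some of the exceptional relations.

## 1 Preliminaries

Let $N$ have $n$ elements, and let $\xi=(\xi_x)_{x\in N}$ be a centred Gaussian vector with covariances $\sigma_{xy}$. It is **regular** if its variance matrix is invertible; **general** means that this is not required. We view the $\xi_x$ as vectors, with covariance as the inner product. The **residual** $u_{x|Z}$ is $\xi_x$ minus its orthogonal projection on the span of $\xi_Z$, and

$$\sigma_{xy|Z}=\operatorname{cov}(u_{x|Z},u_{y|Z})=\operatorname{cov}(u_{x|Z},\xi_y).$$

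A **triple** $\langle xy|Z\rangle$ consists of an unordered pair of distinct **ends** $x,y$ and a **condition** $Z\subseteq N\setminus\{x,y\}$. Braces around singletons are omitted. There are $G=\binom n2 2^{n-2}$ triples, and an **independence model** is a set of them. The model $\mathcal I(\xi)$ consists of the triples that **hold** in $\xi$, meaning $\xi_x\perp\!\!\!\perp\xi_y\,|\,\xi_Z$. Such models are generally or regularly **representable**, according to the kind of $\xi$.

A pair $(C,D)$ of disjoint subsets of $N$ **sees** $\langle xy|Z\rangle$ if $C\subseteq Z$ and $D$ is disjoint from $Z\cup\{x,y\}$. The corresponding **minor** of $I$ is the model over $N\setminus(C\cup D)$ consisting of the triples $\langle xy|Z\setminus C\rangle$ for which $\langle xy|Z\rangle\in I$ is seen. Its **depth** is $|C\cup D|$, and it is **proper** if the depth is positive.

**Lemma 1.**

*i) A triple $\langle xy|Z\rangle$ holds if and only if $\sigma_{xy|Z}=0$. Equivalently, the submatrix of the variance matrix with rows $Z^*\cup x$ and columns $Z^*\cup y$ is singular, where $Z^*\subseteq Z$ is maximal with $\xi_{Z^*}$ regular.*

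*ii) If $\sigma_{ll|Z}>0$, then $\sigma_{xy|Z\cup l}=\sigma_{xy|Z}-\sigma_{xl|Z}\,\sigma_{yl|Z}/\sigma_{ll|Z}$.*

*iii) Both kinds of representability pass to minors, and representations can be chosen with unit variances.*

*Proof.* These facts are standard (cf. [6], Lemmas 1–4). □

Each of the following notions has a general and a regular version. An **excluded minor** is a non-representable model whose proper minors are representable. A **rule** $A\Rightarrow\bigvee A'$ is given by a set $A$ of premises and a set $A'$ of conclusions, all of them triples over $N$. A model $I$ **violates** it if $A\subseteq I$ and $A'\cap I=\emptyset$. The rule is **sound** if no representable model violates it. A system of sound rules is **complete** if each non-representable model violates one of them.

An **implication** is a rule with one conclusion. A set of sound implications is a **basis** if, for every sound $A\Rightarrow t$, the triple $t$ can be derived from $A$ by repeatedly applying members of the set.

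*Example 1.* The rule $\{\langle12|\emptyset\rangle,\langle12|3\rangle\}\Rightarrow\langle13|\emptyset\rangle\vee\langle23|\emptyset\rangle$ is sound, and its premises form an excluded minor. This model violates no sound implication, because it is the intersection of two representable models.

Logarithms are binary. Counting up to permutations of $N$ changes a count by a factor of at most $n!$, which affects none of our asymptotic formulas. The next bound is obtained by the method P. Nelson used for matroids [11].

**Lemma 2.** *The number $\gamma(n)$ of generally representable models satisfies $\log\gamma(n)\le n^3/2+O(n^2\log n)$.*

*Proof.* By [12], a sequence of $a$ polynomials of degree at most $d$ in $v$ variables has at most $\binom{ad+v}{v}\le(ad+1)^v$ zero patterns. By Lemma 1 i), a model is determined by the zero pattern of $2^n+G$ determinants. They have degree at most $n$ in $\binom{n+1}2$ variables. □

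## 2 Implications

In this section we construct doubly exponentially many sound implications that cannot all be derived from a small basis. Each takes one premise from each of many pairs, a pattern used by S. Kuznetsov for abstract closure systems [13].

Let $n=m+6\ge7$. Name the variables $v_0,\dots,v_{m+1},a,b,g,h$, and put $f=v_{m+1}$ and $W=\{v_0,\dots,v_{m+1}\}$. Let $A_0$ consist of

$$\langle g\,v_{i+1}|v_i\rangle\quad(0\le i\le m),\qquad \langle ax|f\rangle,\ \langle bx|f\rangle\quad(x=g,v_0,\dots,v_m),\qquad \langle hg|a\rangle,\ \langle hb|g\rangle .$$

Let $\mathcal X$ be the family of all subsets of $\{v_1,\dots,v_m\}$. For a map $T:\mathcal X\to\{a,b\}$ put

$$A_T=A_0\cup\{\langle v_0\,T(Z)|Z\rangle;\ Z\in\mathcal X\}.$$

**Lemma 3.** *Every implication $A_T\Rightarrow\langle hb|\emptyset\rangle$ is sound for general Gaussian vectors.*

*Proof.* With unit variances, $A_0$ gives

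$$\sigma_{hb}=\sigma_{ha}\sigma_{af}\sigma_{bf}\sigma_{gf}^2,\qquad \sigma_{gf}=\sigma_{gv_0}\prod_{i=0}^m\sigma_{v_iv_{i+1}} .$$

Suppose $\sigma_{hb}\ne0$, so that all these factors are non-zero. Take a shortest sequence $v_0=z_0,z_1,\dots,z_{l+1}=f$ in $W$ whose consecutive members are correlated. Its non-consecutive members are uncorrelated.

Put $Z=\{z_1,\dots,z_l\}$ and write $u_{v_0|Z}=\sum_{i\le l}c_i\xi_{z_i}$ with $c_0=1$. If $i$ is the last index with $c_i\neq0$, this residual is correlated with $\xi_{z_{i+1}}$. Since it is orthogonal to $\xi_Z$, we get $i=l$ and $\sigma_{v_0f|Z}\neq0$.

By $A_0$, the variable $\xi_a-\sigma_{af}\xi_f$ is orthogonal to $\xi_W$. Hence $\sigma_{v_0a|Z}=\sigma_{af}\sigma_{v_0f|Z}\ne0$. The same is true for $b$, which contradicts $A_T$. □

For each $Z\in\mathcal X$ we define three regular vectors $\xi^{Z}$, $\xi^{Z,a}$ and $\xi^{Z,b}$.

- On $W\cup g$ they agree and have unit variances. We put $\sigma_{gv_i}=10^{-i-1}$. For $i<j$ we put $\sigma_{v_iv_j}=0$ if an element of $Z$ lies strictly between $v_i$ and $v_j$, and $\sigma_{v_iv_j}=10^{i-j}$ otherwise. This matrix is strictly diagonally dominant.
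- In $\xi^Z$, each of $\xi_a,\xi_b$ is $\xi_f$ plus independent noise of variance $\theta=\sqrt2$. In $\xi^{Z,a}$ the summand $\xi_f$ is omitted from $\xi_a$, and in $\xi^{Z,b}$ it is omitted from $\xi_b$.
- The variable $\xi_h$ has unit variance and a small covariance $\sigma_{ha}\neq0$. Further, $\sigma_{hg}=\sigma_{ha}\sigma_{ag}/\sigma_{aa}$ and $\sigma_{hb}=\sigma_{hg}\sigma_{gb}$. Its other covariances vanish.

All three vectors satisfy $A_0$. They also satisfy $\langle v_0f|Z'\rangle$ for each $Z'\in\mathcal X$ other than $Z$. Indeed, the parts of $W$ before and after $v_i$ are independent if $v_i\in Z\setminus Z'$, and independent given $v_i$ if $v_i\in Z'\setminus Z$. Consequently,

$$\xi^{Z,T(Z)}\ \text{ satisfies }A_T. \tag{1}$$

Call a triple **critical** at $Z$ if it holds in $\xi^{Z,a}$ and $\xi^{Z,b}$ but fails in $\xi^Z$. The triple $\langle hb|\emptyset\rangle$ is critical at every $Z$.

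**Lemma 4.** *Let $t=\langle xy|L\rangle$ hold in every regular Gaussian vector satisfying $A_T$.*

*i) If $t$ does not involve $h$, it is critical at no $Z$.*

*ii) If $t$ involves $h$, then $|L\cap W|\le1$.*

*Proof.* **i)** A vector in which only $\xi_a$ and $\xi_b$ are correlated satisfies $A_T$. Hence $\{x,y\}\neq\{a,b\}$. If $t$ does not involve both $a$ and $b$, its variables have the same distribution in $\xi^Z$ as in one of the other two vectors, so $t$ is not critical. Otherwise put $L'=L\setminus\{a,b\}$. Up to symmetry, two cases remain.

If $x=a$ and $b\in L$, then $\sigma_{ay|L}$ equals $\sigma_{fy|L'}$ in $\xi^{Z,b}$ and $\sigma_{fy|L'}\,\theta/(\sigma_{ff|L'}+\theta)$ in $\xi^Z$. These vanish together.

If $a,b\in L$, then

$$\sigma_{xy|L}=\sigma_{xy|L'}-\frac{\sigma_{xf|L'}\,\sigma_{yf|L'}}{\sigma_{ff|L'}+\theta'},$$

with $\theta'=\theta$ in $\xi^{Z,a}$ and $\theta'=\theta/2$ in $\xi^Z$. The partial covariances on the right are rational. So if the expression vanishes for $\theta'=\sqrt2$, both its terms vanish for every $\theta'>0$.

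**ii)** Suppose $v_i,v_j\in L$ with $i<j$. Let $(g,v_0,\dots,v_i)$ and $(v_{i+1},\dots,f)$ be two independent regular Gaussian Markov chains with non-zero correlations. Let $\xi_a,\xi_b$ be $\xi_f$ plus independent noises. Let $\xi_h$ have unit variance, $\sigma_{hg}=\sigma_{hb}=0$, and arbitrary small covariances with the other variables. Every such vector satisfies $A_T$.

Put $L'=L\setminus h$. For $z\notin L'\cup h$, the residual $u_{z|L'}$ is not a combination of $\xi_g$ and $\xi_b$. This is clear for $z\neq g,b$. For $z=g$ or $z=b$, independence of the two chains would force the residual to be $\xi_z$ itself. But $\xi_g$ is correlated with $\xi_{v_i}$, and $\xi_b$ with $\xi_{v_j}$.

Thus each $\sigma_{hz|L'}$ is a non-zero linear function of the free covariances of $\xi_h$. If $h$ is an end of $t$, then $t$ fails for some choice of them. If $h\in L$, the same follows from Lemma 1 ii). This is a contradiction. □

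**Theorem 1.** *Let $n\ge7$. In both the general and the regular case, every basis $\mathcal B$ over $n$ variables satisfies*

$$\log(|\mathcal B|+1)\ge 2^{n-9}/n^3 .$$

*The smallest basis has $2^{2^{n+O(\log n)}}$ members, and every basis contains an implication with $\Omega(2^n/n^4)$ premises.*

*Proof.* In both cases the members of $\mathcal B$ are sound for regular vectors. For each $T$, Lemma 3 provides a derivation of $\langle hb|\emptyset\rangle$ from $A_T$. Fix one in which each step yields a new triple. Let $\Lambda(T)$ be the sequence of those implications in it whose conclusion involves $h$. By Lemma 4 ii), its length is at most $\binom n2\cdot2^4\cdot(m+3)\le8n^3$.

We claim that $\Lambda(T)$ determines $T$. Given $Z$, take the first implication in $\Lambda(T)$ whose conclusion is critical at $Z$. None of its premises is critical at $Z$. This follows from Lemma 4 i), from the validity of $A_0$ in $\xi^Z$, and from the choice of the implication.

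The conclusion fails in $\xi^Z$, so some premise fails there too. Not being critical, that premise also fails in $\xi^{Z,a}$ or in $\xi^{Z,b}$. By (1), all the premises hold in $\xi^{Z,T(Z)}$. Hence $T(Z)$ is the unique $x\in\{a,b\}$ for which $\xi^{Z,x}$ satisfies them all.

Therefore $(|\mathcal B|+1)^{8n^3}\ge2^{2^{n-6}}$, which is the stated inequality. On the other hand, the set of all sound implications is a basis with at most $G2^G$ members. Finally, at most $(G+1)^{k+1}\le4^{n(k+1)}$ implications have $k$ or fewer premises, which gives the last claim. □

## 3 Representations with Prescribed Independencies

In this section we construct Gaussian vectors in which a long list of prescribed triples holds and no unwanted triple does.

Fix a general Gaussian vector $\zeta$ over a possibly empty set $M\subseteq N$, and let $V_M$ be the span of its components. For $M\subseteq L\subseteq N$ put $V_L=V_M\oplus\mathbb R^{L\setminus M}$. Let $e_x=\zeta_x$ for $x\in M$, and let $e_x$ be the unit vector otherwise.

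An **extension** over $L$ is an inner product $\Sigma$ on $V_L$ that agrees with the covariance on $V_M$. The numbers $\Sigma(e_x,e_y)$ are the covariances of a Gaussian vector, which is regular if $\zeta$ is. We regard its residuals as elements of $V_L$. A triple is **trivial** if one of its ends has zero residual; this does not depend on $\Sigma$. Let $I_0$ consist of $\mathcal I(\zeta)$ and the trivial triples over $N$.

For $t=\langle xy|Z\rangle$, the number $\sigma_t=\sigma_{xy|Z}$ is an analytic function of the inner product. As the inner product varies, the residuals move parallel to the span of $e_Z$, to which they are orthogonal. So the derivative of $\sigma_t$ along a symmetric form $\Delta$ is $\Delta(u_{x|Z},u_{y|Z})$. We write it as $\Delta(\nabla_t)$, where

$$\nabla_t=u_{x|Z}\cdot u_{y|Z}\in S^2V_L .$$

The symmetric square $S^2V_L$ consists of the homogeneous quadratic polynomials in a basis of $V_L$. Hence a non-zero product determines its factors up to order and scalars. It lies in $S^2U$ for a subspace $U$ only if both factors lie in $U$.

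An extension is **transversal** for a family of triples if they all hold in it and their gradients $\nabla_t$ are linearly independent modulo $S^2V_M$. The **trace** of $\langle xy|Z\rangle$ on a set $H$ is $Z\cap H$.

**Lemma 5.** *Let $H\subseteq N\setminus L$. For a triple $t$ over $L\cup H$ with ends in $L$, let $t'$ arise by removing $H$ from its condition. Let $J$ be a set of such triples with non-empty and pairwise distinct traces on $H$. Let an extension $\Sigma$ over $L$ be transversal for $(s')_{s\in J}$.*

*Then there is an extension $\Sigma^*$ over $L\cup H$, transversal for $J$, such that each non-trivial triple $t$ holding in $\Sigma^*$ has its ends in $L$ and is of one of two kinds:*

*a) $t$ has the same trace as some $s\in J$, and $\nabla_{t'}$ is proportional to $\nabla_{s'}$ at $\Sigma$;*

*b) $t$ has empty trace, and $\nabla_{t'}\in S^2V_M$ at $\Sigma$.*

*Proof.* Extend $\Sigma$ by making the $e_h$, $h\in H$, orthonormal and orthogonal to $V_L$. At this base point $\sigma_t=\sigma_{t'}$ and $\nabla_t=\nabla_{t'}$ whenever the ends of $t$ are in $L$. So the base point is transversal for $J$.

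By the implicit function theorem, among the extensions satisfying $J$ the base point has a neighbourhood $\mathcal M$ that is a connected analytic manifold of transversal extensions. Choose $\Sigma^*\in\mathcal M$ at which every $\sigma_t$ that is not identically zero on $\mathcal M$ is non-zero.

Let $t$ be non-trivial and hold in $\Sigma^*$. Then $\sigma_t$ vanishes on $\mathcal M$, so at the base point

$$\nabla_t=\sum_{s\in J}\lambda_s\nabla_s+\omega,\qquad\omega\in S^2V_M. \tag{2}$$

The right side lies in $S^2V_L$. Hence the ends of $t$ are in $L$.

Fix $h\in H$ and a linear functional $\varphi$ on $V_L$. Put $\chi_s=1$ if $h$ is in the condition of $s$, and $\chi_s=0$ otherwise. Modify the base point by replacing $\Sigma$ with an extension $\Sigma(\tau)$ over $L$, and by giving $e_h$ the inner product $\sqrt\tau\,\varphi(v)$ with each $v\in V_L$. For $s\in J\cup\{t\}$ we then have

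$$\sigma_s=\sigma_{s'}\bigl(\Sigma(\tau)-\tau\chi_s\,\varphi\otimes\varphi\bigr).$$

By transversality there is an analytic curve $\Sigma(\tau)$ with $\Sigma(0)=\Sigma$ along which these expressions vanish for all $s\in J$. For small $\tau\ge0$ the modified point lies in $\mathcal M$, so the expression for $t$ vanishes too.

Let $\Delta$ be the derivative of the curve at zero. Then $\Delta(\omega)=0$, and $\Delta(\nabla_s)=\chi_s(\varphi\otimes\varphi)(\nabla_s)$ for $s\in J\cup\{t\}$. Apply $\Delta$ to (2). Since the forms $\varphi\otimes\varphi$ span all symmetric forms, we obtain $\chi_t\nabla_t=\sum\lambda_s\chi_s\nabla_s$, that is,

$$\sum_{s\in J}\lambda_s(\chi_t-\chi_s)\nabla_s+\chi_t\,\omega=0 .$$

This is true for every $h\in H$. By transversality, $\lambda_s=0$ unless $s$ and $t$ have the same trace, and $\omega=0$ unless the trace of $t$ is empty. Now (2) gives a) or b). □

Partition $N$ into $M,P,R,H_1,H_2$. Split $R$ into blocks, and assign to each block its own element of $P$. Write $p(j)$ for the element assigned to the block of $j\in R$. Let $E$ be the set of pairs $\{j,l\}\subseteq R$ whose members lie in different blocks.

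A triple $\langle p(j)\,j|Z\rangle$ is called **admissible** and **based** at $j$. Its **row** is the vector in $\mathbb R^E$ with ones at the pairs $\{j,l\}\in E$ such that $l\in Z$, and zeros elsewhere.

**Lemma 6.** *Let $J$ be a set of admissible triples such that*

*i) their rows are linearly independent;*

*ii) on each of $H_1$ and $H_2$, their traces are non-empty and pairwise distinct;*

*iii) $\zeta_{(Z\cap M)\cup l}$ is regular for each of their conditions $Z$ and each $l\in M$.*

*Then some extension over $N$ represents $I_0\cup J$.*

*Proof.* **A transversal solution.** First remove $H_1\cup H_2$ from all conditions. Consider the following extensions over $M\cup P\cup R$, depending on small parameters $\delta\in\mathbb R$ and $y\in\mathbb R^E$. The vectors $e_x$, $x\in P\cup R$, have unit length and are orthogonal to $V_M$. We put $\Sigma(e_j,e_l)=y_{jl}$ for $\{j,l\}\in E$, and $\Sigma(e_{p(j)},e_l)=\delta$ for $l\in R$ outside the block of $j$. All their other inner products vanish.

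For $s=\langle p(j)\,j|Z\rangle$, the function $\sigma_s$ vanishes at $\delta=0$. Thus $\sigma_s=\delta F_s(\delta,y)$ with $F_s$ analytic. By the formula for the derivative, $F_s(0,y)$ is the sum of the coefficients in $u_{j|Z}$ of the $e_l$ with $l\in R$ outside the block of $j$. Hence

$$F_s(0,y)=-\sum_{l\in Z:\ \{j,l\}\in E}y_{jl}+O(|y|^2).$$

By i) and the implicit function theorem, for small $\delta\ne0$ the equations $F_s=0$ have a solution at which their derivatives in $y$ are independent. This is a transversal extension $\Sigma_0$.

Apply Lemma 5 to $\Sigma_0$ and $H_1$ to get $\Sigma_1$. Apply it to $\Sigma_1$ and $H_2$ to get $\Sigma_2$. All triples of $I_0\cup J$ hold in $\Sigma_2$.

**Two properties of $\Sigma_1$.**

(P1) *No non-trivial triple with exactly one end in $M$ holds in $\Sigma_1$.*

Suppose one does. In $\Sigma_0$ the space $V_M$ is orthogonal to the other $e_x$, so exactly one factor of the corresponding gradient at $\Sigma_0$ lies in $V_M$. This rules out both kinds in Lemma 5.

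(P2) *Let $\langle pj|K\rangle$ arise from $s\in J$ by removing $H_2$. For $x\in\{p,j\}$ and $l\notin H_2\cup\{p,j\}$, the triple $\langle xl|K\setminus l\rangle$ fails in $\Sigma_1$.*

The triple is non-trivial by iii). If it held, Lemma 5 would give $l\notin H_1$, so its trace on $H_1$ would be that of $s$. The corresponding gradients at $\Sigma_0$ would then be proportional. But the gradient for $s$ involves both $e_p$ and $e_j$, and the other involves only one of them.

**Exactness.** Let a non-trivial triple $t$ hold in $\Sigma_2$. Let $\langle xy|Z\rangle$ arise from it by removing $H_2$ from the condition. All residuals below refer to $\Sigma_1$.

Suppose $t$ is of kind a), with $s$ and $K$ as in (P2). We may assume that $u_{x|Z}$ and $u_{y|Z}$ are proportional to $u_{p|K}$ and $u_{j|K}$, respectively. Then $u_{p|K}$ is orthogonal to $e_Z$, and (P2) gives $Z\subseteq K\cup j$. Likewise $Z\subseteq K\cup p$, so $Z\subseteq K$.

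The coefficients of $e_p$ and $e_j$ now show that $x=p$, $y=j$ and $u_{p|Z}=u_{p|K}$. For $l\in K\setminus Z$ we would get $u_{p|K\setminus l}=u_{p|K}$, which is orthogonal to $e_l$, contrary to (P2). So $Z=K$. The traces on $H_2$ agree too, and $t=s$.

Suppose $t$ is of kind b). Then both residuals lie in $V_M$, so $x,y\in M$. For $l\in Z\setminus M$, the vector $e_l$ would not occur in $u_{x|Z}$, and hence $u_{x|Z\setminus l}=u_{x|Z}$. The non-trivial triple $\langle xl|Z\setminus l\rangle$ would hold, contrary to (P1). So $Z\subseteq M$ and $t\in\mathcal I(\zeta)$. □

For categorical distributions, condition ii) alone suffices.

**Lemma 7.** *A set $J$ of admissible triples satisfying Lemma 6 ii) is the independence model of a strictly positive categorical distribution.*

*Proof.* Combining independent vectors coordinatewise intersects their models and preserves positivity. So it suffices, for each $t\notin J$, to find a positive distribution in which $J$ holds and $t$ fails.

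Arrange some variables in a path and mark some of its interior vertices. Join each vertex to the next by an arrow if it is unmarked, and through a hidden common parent if it is marked. Leave the other variables isolated. By [14], some positive categorical distribution has exactly the d-separations of this digraph as its independencies. In it, a triple fails if and only if both ends are on the path and, of the vertices between them, the condition contains exactly the marked ones.

If the ends of $t$ are not of the form $p(j),j$, use the path consisting of these two ends.

Otherwise let $t=\langle p(j)\,j|L\rangle$ and $H=H_1\cup H_2$. Use a path running from $j$ through all of $H$ to $p(j)$. If $J$ contains a triple $\langle p(j)\,j|Z\rangle$ with $Z\cap H=L\cap H$, insert immediately after $j$ an element $l$ of the symmetric difference of $Z$ and $L$. Mark the vertices belonging to $L$. Then $t$ fails.

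No member of $J$ has an end in $H$, or the ends $j,l$. So a failing member would have all of $H$ between its ends, and its trace would be $L\cap H$. At most one member has this trace. If its ends are $p(j),j$, it holds because of $l$. If not, nothing was inserted and one of its ends is off the path. □

From now on $R$ has $\beta\ge2$ blocks of size $w$. Put $r=\beta w$ and $d=(\beta-1)w$, so that $|E|=rd/2$. The next proof adapts the counting of minimal dependent sets that goes back to J. Komlós (cf. [15]).

**Lemma 8.** *Fix $\beta$ and $0<\varepsilon\le1/10$, and let $w$ be large. Let $F\subseteq R$ with $|F|\le\varepsilon d/4$. For each $j\in R\setminus F$ take at most $(1+\varepsilon)d/2$ rows based at $j$. Suppose that all their entries at the pairs $\{j,l\}\in E$ with $l\notin F$ are independent fair bits. Then, with probability at least $1-2^{-d/5}$, every set of at most $(1-2\varepsilon)|E|$ of these rows is linearly independent.*

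*Proof.* Delete the columns meeting $F$. A set $X\subseteq R\setminus F$ contains at most $d|X|^2/(2r)$ pairs of $E$. So the number $e(X)$ of remaining columns meeting $X$ satisfies

$$e(X)\ge d|X|\Bigl(1-\frac{|X|}{2r}-\frac\varepsilon4\Bigr)\ge0.475\,d|X|. \tag{3}$$

Fix an integer $\ell$ with $\ell^{\varepsilon/2000}\ge8$. Consider a set $A$ of at most $(1-2\varepsilon)|E|$ rows. Let $X$ be the set of elements at which they are based, and $x=|X|$. Let $Y\subseteq X$ consist of the elements at which at least $\ell$ of them are based.

If $A$ is minimally dependent, it has rank $|A|-1$ on some set $Q$ of $|A|-1$ columns meeting $X$. These columns determine the dependency up to a scalar, and all its coefficients are non-zero. Given the columns in $Q$, the others are independent. Each of them meeting $X$ obeys the dependency with probability at most $1/2$. For those meeting $Y$ the probability is at most $\ell^{-1/2}$, since a sum of $\ell$ independent fair bits with non-zero weights takes no value with higher probability [16].

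For fixed $X$ we sum over the pairs $(A,Q)$. At most $dx$ rows and $dx$ columns are available.

The binary entropy of $0.01$ is below $0.081$. So there are at most $2^{0.162dx}$ pairs with $|A|\le dx/100$. By (3), each contributes at most $2^{-0.465dx}$.

Now let $|A|>dx/100$. Since $|A|\le\ell x+d|Y|$, we have $|Y|\ge x/200$ for large $w$. The number of rows of $A$ based in $Y$ is at most

$$\min\{(1+\varepsilon)d|Y|/2,\ (1-2\varepsilon)rd/2\}\le e(Y)-\varepsilon d|Y|/4 .$$

This follows from (3), using the first term if $|Y|\le(1-2\varepsilon)r$ and the second otherwise. Hence at least $\varepsilon d|Y|/4-\ell x\ge\varepsilon dx/1000$ columns outside $Q$ meet $Y$. Each of the at most $4^{dx}$ pairs therefore contributes at most $8^{-dx}$.

The total over all $X$ is at most $\sum_{x\ge1}2r^x2^{-0.3dx}\le2^{-d/5}$. □

## 4 Rules and Excluded Minors

In this section the preceding lemmas are applied to random sets of triples. All asymptotics refer to $n\to\infty$.

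Fix $0<\varepsilon\le1/10$ and $\beta\ge2$, and put $w=\lfloor n/(\beta+4)\rfloor$. Take $M$ of size $0$ or $w$. For large $n$ there is room for $H_1$ and $H_2$ of size at least $w$ each. We have

$$|E|=(\kappa+o(1))\frac{n^2}2,\qquad\kappa=\frac{\beta(\beta-1)}{(\beta+4)^2},$$

and $\kappa\to1$ as $\beta\to\infty$.

For each $j\in R$ draw $q$ admissible triples based at $j$, independently and with uniformly distributed conditions. Call the resulting set $J$. We always have $\log q=o(n)$.

Condition ii) of Lemma 6 holds for the $rq$ draws with probability at least $1-2(rq)^22^{-w}$, which tends to one. In that event $|J|=rq$, and $J$ has a positive categorical representation by Lemma 7. Also, for any fixed set $A$ of triples,

$$\Pr(A\subseteq J)\le(q\,2^{2-n})^{|A|}=2^{-(1-o(1))n|A|}. \tag{4}$$

**Theorem 2.** *In both the general and the regular case, the smallest complete system of rules over $n$ variables has $2^{(1/2+o(1))n^3}$ members. The lower bound persists if the sound rules need to reject only those non-representable models that have a positive categorical representation.*

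*Proof.* **Upper bound.** Order the triples as $t_1,\dots,t_G$. For a non-representable $I$, let $k$ be least such that no representable model agrees with $I$ on $S=\{t_1,\dots,t_k\}$. The rule $I\cap S\Rightarrow\bigvee(S\setminus I)$ is sound, and $I$ violates it. It is determined by $k$ and by a representable model agreeing with $I$ on $t_1,\dots,t_{k-1}$. So $G\gamma(n)$ rules suffice, and Lemma 2 applies.

**Lower bound.** Take $M=\emptyset$, so that $I_0=\emptyset$. Let $q=\lfloor(1+\varepsilon)d/2\rfloor$, and let $\beta$ be so large that $(1+\varepsilon)\kappa>1$. With probability tending to one, $J$ has three properties.

- It satisfies Lemma 6 ii) and has $rq$ members.
- It is not generally representable. This follows from (4) and Lemma 2, because $nrq=((1+\varepsilon)\kappa+o(1))n^3/2$.
- Each of its subsets with at most $(1-2\varepsilon)|E|$ members is regularly representable. This follows from Lemma 8 with $F=\emptyset$ and Lemma 6.

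Such a $J$ violates some rule $A\Rightarrow\bigvee A'$ of the system. Then the model $A$ violates this rule too, so $|A|>(1-2\varepsilon)|E|$. By (4), a rule with so many premises is violated with probability at most $2^{-((1-2\varepsilon)\kappa-o(1))n^3/2}$. The system therefore has at least $2^{((1-2\varepsilon)\kappa-o(1))n^3/2}$ members. Let $\varepsilon\to0$ and $\beta\to\infty$. □

A minor of depth one sees only about half of a random set of triples. This is the source of the factor two between the exponents in Theorems 2 and 3.

**Theorem 3.** *Let $k=k(n)\ge0$ be integers with $k=o(n)$. In both the general and the regular case, the number of models over $n$ variables whose minors of depth $k$ are all representable is*

$$2^{(1+o(1))\,2^{k-1}n^3}.$$

*In particular, there are $2^{(1+o(1))n^3}$ excluded minors. Among the models with representable proper minors, the representable ones form a fraction $2^{-(1/2+o(1))n^3}$. These statements remain true if only models with a positive categorical representation are counted.*

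*Proof.* **Upper bound.** We use Shearer's inequality [17]. If sets $S_i$ cover each element of a finite ground set at least $b$ times, then each family $\mathcal F$ of its subsets satisfies $|\mathcal F|^b\le\prod_i|\{I\cap S_i;\ I\in\mathcal F\}|$.

There are $2^k\binom nk$ pairs $(C,D)$ of depth $k$, and each triple is seen by $\binom{n-2}k$ of them. By Lemma 2, the logarithm of the number in question is therefore at most

$$\frac{2^k\,n(n-1)}{(n-k)(n-k-1)}\log\gamma(n-k)\le(1+o(1))\,2^{k-1}n^3. \tag{5}$$

**Lower bound.** Take $M=\emptyset$ and $q=2^k\lfloor(1-3\varepsilon)d/2\rfloor$. Fix $(C,D)$ of depth $k$. The number of drawn triples that are based at $j$ and seen by $(C,D)$ is either zero or binomial with mean at most $(1-3\varepsilon)d/2$. By Chernoff's bound, it exceeds $(1-2\varepsilon)d/2$ with probability at most $e^{-\varepsilon^2d/4}$.

Condition on the traces of all drawn triples on $C\cup D$, and suppose that this bound is exceeded for no $j$. Then at most $(1-2\varepsilon)|E|$ triples are seen. Lemma 8 applies to their rows with $F=(C\cup D)\cap R$.

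There are only $2^{o(n)}$ pairs $(C,D)$. So with probability tending to one, $J$ satisfies Lemma 6 ii) and, for every $(C,D)$, the set $J_{C,D}$ of seen triples has independent rows. By Lemma 6, each $I_0\cup J_{C,D}$ is then regularly representable. It has the same $(C,D)$-minor as $I_0\cup J$.

Thus all minors of depth $k$ of $I_0\cup J=J$ are regularly representable. By (4), the number of distinct sets $J$ obtained in this way is at least

$$2^{(1-o(1))nrq}=2^{((1-3\varepsilon)\kappa-o(1))\,2^{k-1}n^3}. \tag{6}$$

All of them have positive categorical representations. Let $\varepsilon\to0$ and $\beta\to\infty$. The statements on excluded minors follow by comparing $k=1$ with $k=0$. □

**Theorem 4.** *There is a constant $n_0$ with the following property, in both the general and the regular case. For every $n\ge\max(n_0,80m)$, each representable model over $m$ variables is a minor of an excluded minor over $n$ variables.*

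*Proof.* Take $\varepsilon=1/100$, $\beta=16$ and $|M|=w=\lfloor n/20\rfloor\ge4m$. Let $\eta$ represent the given model over a subset $M_1\subseteq M$, and put $M_2=M\setminus M_1$. Let $\zeta_{M_2}$ be standard Gaussian and independent of $\eta$. Put

$$\zeta_x=\eta_x+\sum_{l\in M_2}c_{xl}\zeta_l\qquad(x\in M_1),$$

where all square submatrices of $(c_{xl})$ are invertible, as in a Cauchy matrix.

Conditioning on $M_2$ recovers the given model, and $\zeta$ is regular if $\eta$ is. Any $|M_2|$ components of $\zeta$ are linearly independent, because their projections on the span of $\zeta_{M_2}$ are. Since $|M_2|\ge3w/4$, condition iii) of Lemma 6 holds whenever $|Z\cap M|<3w/4$. For a single random condition this inequality fails with probability at most $e^{-w/8}$.

The proof of (6) with $k=1$ therefore applies with this $\zeta$, and its probability estimates do not depend on $\eta$. Here $(1-3\varepsilon)\kappa=0.582$. We obtain at least $2^{(0.582-o(1))n^3}$ sets $J$ for which all proper minors of $I_0\cup J$ are representable, regularly so if $\eta$ is regular.

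The ends of the triples in $J$ lie outside $M$. Hence the models $I_0\cup J$ are distinct, and each has $\mathcal I(\zeta)$ as a minor. By Lemma 2, for large $n$ one of them is not generally representable. □

## 5 Regular and General Representations

In this section we show that no finite list of excluded minors singles out the regularly representable models among the generally representable ones.

**Theorem 5.** *For each $q\ge2$ there is a model over $5q+1$ variables that is generally but not regularly representable, although all its proper minors are regularly representable.*

*Proof.* Let $N=A\cup B\cup\{o\}$ with $|A|=4q$ and $|B|=q$. The letters $a,a'$ and $b,b'$ denote distinct elements of $A$ and of $B$. Consider the matrices with unit diagonal and

$$\sigma_{aa'}=\alpha,\quad\sigma_{bb'}=\beta,\quad\sigma_{ab}=\rho,\quad\sigma_{ao}=\lambda,\quad\sigma_{bo}=\mu .$$

**The model.** Put $\rho_0=1/(2q-1)$. Let $\eta$ over $A\cup B$ have orthonormal components within each of $A$ and $B$, and covariance $1/(2q)$ across. This matrix has eigenvalues $0,1,2$, and the only linear relation is $\sum_A\eta_a=2\sum_B\eta_b$. Let $\xi_o$ be standard and independent of $\eta$, and put $\xi_x=\rho_0\xi_o+\sqrt{1-\rho_0^2}\,\eta_x$ for $x\in A\cup B$.

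Then $\rho=\lambda=\mu=\rho_0$ and $\alpha=\beta=\rho_0^2$. The only linear relation is $\sum_A\xi_a-2\sum_B\xi_b=2q\rho_0\xi_o$, so all proper subvectors are regular. Let $I=\mathcal I(\xi)$.

For every matrix of our form with regular proper subvectors, symmetry and Lemma 1 ii) give the following. If $l\notin Z\cup\{x,y\}$ lies in the same class $A$ or $B$ as $x$, then $\sigma_{xy|Z\cup l}=\sigma_{xy|Z}(1-\sigma_{xl})/\sigma_{ll|Z}$. So members of the classes of the ends can be dropped from a condition without affecting validity. The remaining triples behave as follows in $\xi$.

- The number $\sigma_{aa'|Z}$ is $\rho_0^2$ minus the squared length of the projection of $\xi_a$ on $\xi_Z$. It is positive for $Z=\emptyset$ and zero for $|Z|=1$. It is negative for $|Z|\geq2$, because $\sigma_{az'|z}=\rho_0(1-\sigma_{zz'})\ne0$. The same applies to $\sigma_{bb'|Z}$.
- Neither $\sigma_{ab}$ nor $\sigma_{ab|o}$ vanishes.
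- For $Z\subseteq A$ of size $i$,
$$\sigma_{bo|Z}=\frac{\rho_0(1-\rho_0)(1-(i-1)\rho_0)}{1+(i-1)\rho_0^2},$$
which vanishes only for $i=2q$. The same formula shows that $\sigma_{ao|Z}\ne0$ for $Z\subseteq B$.

Thus $I$ consists of five groups of triples. Each group is equivalent to one equation in the parameters.

| Group | Reduced triple | Equation |
|---|---|---|
| 1 | $\langle aa'\vert o\rangle$ | $\alpha=\lambda^2$ |
| 2 | $\langle aa'\vert b\rangle$ | $\alpha=\rho^2$ |
| 3 | $\langle bb'\vert o\rangle$ | $\beta=\mu^2$ |
| 4 | $\langle bb'\vert a\rangle$ | $\beta=\rho^2$ |
| 5 | $\langle bo\vert Z\rangle$, $Z$ a $2q$-subset of $A$ | $\mu(1+(2q-1)\alpha)=2q\lambda\rho$ |

**No regular representation.** Suppose there is one, with unit variances but not assumed symmetric. All its correlations are non-zero, and we may choose signs so that all $\sigma_{ao}>0$.

For fixed $b$, groups 1 and 2 show that any two of the ratios $\sigma_{ab}/\sigma_{ao}$ have product one. As $|A|\geq3$, the ratios are all $1$ or all $-1$. After a change of sign of $\xi_b$ they are all $1$. Group 4 gives $\sigma_{bb'}=\sigma_{ao}^2$ for every $a$. So all $\sigma_{ao}$ and $\sigma_{ab}$ equal one number $\rho>0$, and $\sigma_{aa'}=\sigma_{bb'}=\rho^2$.

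Group 5 gives $\sigma_{bo}=2q\rho^2/(1+(2q-1)\rho^2)$ for every $b$. By group 3 this equals $\rho$. Hence $\rho\in\{1,\rho_0\}$, and in both cases the matrix is singular.

**Proper minors.** Marginalizing out one variable leaves a regular vector. Conditioning on an element of $A$, on an element of $B$, or on $o$ sees no triple of group 3, 1 or 5, respectively. In these three cases put $\alpha=\beta=\rho^2$ and let $(\lambda,\mu)$ be

$$\Bigl(\rho,\ \frac{2q\rho^2}{1+(2q-1)\rho^2}\Bigr),\qquad\Bigl(\frac{1+(2q-1)\rho^2}{2q},\ \rho\Bigr),\qquad(\rho,\rho).$$

Each curve satisfies the other four equations and passes through the variance matrix of $\xi$ at $\rho=\rho_0$. Each is positive definite near $\rho=0$. For the second curve this uses $4q/(2q)^2<1$.

The determinants belonging to triples outside $I$ are rational functions of $\rho$ that do not vanish at $\rho_0$. Hence they do not vanish for sufficiently small $\rho>0$. Such a $\rho$ gives a regular vector whose model has the required minor. □

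## 6 Conclusion and Open Problems

Over $n$ variables, Gaussian independence needs doubly exponentially many implications. With disjunctive rules, the shortest description is about as long as the list of all representable models, and the list of excluded minors has about the square of that length.

In [6] the regular models over four variables were isolated by two tests: representability of minors, and independence implication based on structural imsets. Every categorically representable model passes the second test (cf. [18]). By Theorem 3, for large $n$ almost every model that passes both tests has no Gaussian representation.

Our counts are asymptotic and do not decide the 366177 classes over five variables. It would be interesting to know the first $n\ge4$ at which the regular excluded minors outnumber the regularly representable models. Similarly, the first $n>3$ admitting a model as in Theorem 5 lies between 5 and 11.

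Theorem 3 covers minors of depth $o(n)$. We do not know whether the left side of (5) is asymptotically sharp when the depth is a fixed fraction of $n$.

Lastly, the proof of Lemma 3 relies on the variables being one-dimensional and Gaussian. It leaves open whether every basis of implications for categorical distributions is doubly exponential too.
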